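# Sparse versus dense predicates: a threshold for probabilistic classification in Presburger arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a set $A$ of natural numbers be drawn by including each $n$ independently with probability $p_n$, where $0<p_n<1$ and $(p_n)$ is nonincreasing. We ask whether a computable classifier that receives positive and negative data about $A$ can determine in the limit, on a set of measure 1, whether $(\mathbb N,+,A)$ satisfies a given first-order sentence. We prove that this is possible for every sentence if and only if $p_n\le n^{-1+o(1)}$. Below this threshold, almost surely every definable relation is computable from $A$. Above it, multiplication is almost surely definable. When $p_n$ is of order $1/n$, one classifier serves all sentences. The positive results rest on a translation of Presburger sentences into properties of infinite words, valid whenever $A$ tends to 0 in some Hausdorff group topology on $\mathbb Z$. The translation also applies to single structures. In Presburger arithmetic with predicates for the powers of finitely many bases, every definable relation is decidable and true arithmetic is not interpretable. For two multiplicatively independent bases, the theory is Turing equivalent to the halting problem.

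## 1 Introduction

A classifier that has to be right in every possible world can settle few questions. From complete information about a set of natural numbers, it can decide in the limit only those properties that are both $\mathbf\Sigma^0_2$ and $\mathbf\Pi^0_2$. Jain, Martin and Stephan [9] asked how much is gained when a set of worlds of measure 0 may be neglected. Their worlds are expansions of a fragment of arithmetic by an unknown unary predicate. Under the standard measure on the Cantor space, they showed that every monadic second-order sentence about successor has a computable classifier which converges in all worlds and is correct in almost all. With addition in the vocabulary, they found a first-order sentence that has no such classifier. They also used Solomonoff's measure to show that the answers depend on the distribution.

For Presburger arithmetic there remains the weakest requirement considered in [9]: the classifier must succeed on a set of measure 1, and may do anything elsewhere. A noncomputable classifier can always meet it, by Lévy's zero–one law. Proposition 12 of [9] asserts that a computable one can as well, whatever the measure. We shall see that this fails already for the standard measure; the quantifier bounds chosen in the proof of that proposition need not be computable. So the basic question is open: under which distributions can a machine find out the truth of an arbitrary Presburger sentence?

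We answer it for all product measures with nonincreasing probabilities $0<p_n<1$. There are exactly two cases.

- If $p_n\le n^{-1+o(1)}$, then every sentence is computably classifiable on a set of measure 1, and witnesses to existential sentences can be learnt there. Almost surely, every definable relation is computable from the predicate.
- Otherwise, multiplication is almost surely definable, and there is a sentence on which every computable classifier fails with positive probability.

The first case comes from a theorem that does not mention probability. If the predicate is a *T-set*, a notion from the theory of topological groups [20], then every Presburger sentence reduces to a regular property of an infinite word. So the automata that account for the positive results of [9] can be used in the presence of addition.

This theorem also bears on expansions of Presburger arithmetic by fixed predicates. With unrestricted unary predicates, validity is $\Pi^1_1$-complete [7], whereas Semenov's effectively sparse predicates, such as the powers of one base, give decidable theories [15]. Hieronymi and Schulz [8] proved that the theory of $(\mathbb N,+,\alpha^{\mathbb N},\beta^{\mathbb N})$ is undecidable for multiplicatively independent $\alpha$ and $\beta$. Karimov, Luca, Nieuwveld, Ouaknine and Worrell [10] decided its existential fragment. Schulz [14] showed that sets of powers do not define multiplication. His argument allows arbitrary extra relations on the powers, so it does not bound the complexity of the theory or of the definable sets. We prove that every definable relation is decidable, for any finite number of bases, and that for two independent bases the theory has exactly the degree of the halting problem. We know of no earlier arithmetical upper bound for this theory. Sparse random predicates were studied by Shelah and Spencer [17], on finite ordered structures without addition.

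Section 2 fixes the notions. Section 3 gives the translation into words, and Section 4 derives its consequences for definability. Sections 5 and 6 treat the two sides of the threshold. Section 7 is about classifiers that work for all sentences at once, and Section 8 concludes.

## 2 Worlds, measures and sums

For $A\subseteq\mathbb N$, let $\mathfrak M_A$ be the *world* $(\mathbb N,0,s,+,A)$, in which $A$ interprets a predicate symbol $P$. We identify $\mathfrak M_A$ with $A$. All formulas are first-order, and we use the definable relation $<$ freely. The data are the literals $P(\bar n)$ and $\neg P(\bar n)$. From any enumeration of the true data one can extract the characteristic sequence of $A$, so the notions of [9] take the following form.

**Definition 1.** A *classifier* is a partial function from $\{0,1\}^*$ to $\{0,1\}$. It *classifies* a set $\mathcal W'$ of worlds *in the limit following* $\varphi$ if, for each $A\in\mathcal W'$, it outputs the truth value of $\varphi$ in $\mathfrak M_A$ on all but finitely many initial segments of the characteristic sequence of $A$. A *learner learns* $\exists x\psi(x)$ *in the limit in* $\mathcal W'$ if it converges in the same way to a witness when there is one, and to the answer "no" otherwise.

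**Definition 2.** Let $p=(p_n)_{n\in\mathbb N}$ satisfy $0<p_n<1$. Under the measure $\mu_p$, the events $n\in A$ are independent and have probabilities $p_n$. We call $p$ *sparse* if for every $\varepsilon>0$ we have $p_n\le n^{\varepsilon-1}$ for all large $n$. Otherwise $p$ is *dense*.

We do not assume that $p$ is computable.

The deterministic results concern structures $\mathfrak M=(\mathbb N,+,P_1,\dots,P_t)$ with finitely many unary predicates. The *support* of $\mathfrak M$ is $A=\{0\}\cup P_1\cup\dots\cup P_t$. As an oracle, $\mathfrak M$ stands for the join of the $P_i$, and $\mathfrak M'$, $\mathfrak M''$ are its Turing jumps.

**Definition 3.** An *$h$-sum* is an expression $\pm y_1\pm\dots\pm y_j$ with $1\le j\le h$ and $y_i\in A$, repetitions being allowed. It is *above $t$* if all $y_i\ge t$. It is *reduced* if no nonempty subsum, including the whole sum, is zero.

A nonzero $h$-sum can be turned into a reduced one of the same value by deleting terms.

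**Definition 4.** An *$h$-scale* is a sequence of integers $0=N_0<N_1<\dots$ such that for all $k$, every nonzero $h$-sum $\sigma$ above $N_{k+1}$ satisfies $|\sigma|>h(N_k+1)$. The support is a *T-set* if it has an $h$-scale for every $h$. It is *thin* if for every $h$ there is $Y$ such that every reduced $h$-sum $\sigma$ with largest term $y\ge Y$ satisfies $|\sigma|>\sqrt y$.

So $A$ is a T-set iff, for all $h$ and $c$, no $h$-sum of large enough elements lies in $[1,c]$. For infinite $A$, this is the criterion of Zelenyuk and Protasov [20] for $A$ to tend to 0 in some Hausdorff group topology on $\mathbb Z$. Examples are the sets $A$ along which $n\theta$ tends to 0 modulo 1, for a fixed irrational $\theta$.

Put $Y_0=0$ and $Y_k=2^{3^k}$ for $k\ge1$. Since $\sqrt{Y_{k+1}}=Y_k^{3/2}$ for $k\ge1$, we have the following.

**Property 5.** *If the support is thin, then for each $h$ and all large $j$, the sequence $(0,Y_j,Y_{j+1},\dots)$ is an $h$-scale.*

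## 3 From sentences to infinite words

We first confine all quantifiers to the support. The argument adapts Cooper's elimination procedure [4]; for related collapse results see [2, 14]. It is convenient to work in $\mathbb Z$. A formula is *restricted* if all its quantifiers range over $A$, and its atoms are linear inequalities and congruences with integer coefficients, or formulas $P_i(y)$ with $y$ a quantified variable.

**Lemma 6.** *From any formula one can compute a restricted formula that is equivalent to it in all structures $\mathfrak M$.*

**Proof.** An atom $P_i(t)$ becomes $\exists y\in A\,(P_i(y)\wedge y=t)$, and an equation becomes two inequalities. It remains to eliminate a quantifier $\exists x$ over $\mathbb Z$ in front of a restricted formula $\chi(x,\bar z)$. As $A\neq\emptyset$, we may take $\chi$ prenex, with bound variables $\bar y$.

Multiply the atoms so that $x$ always occurs with coefficient $\pm a$. Then write $x$ for $ax$ and add the conjunct $x\equiv0\pmod a$. Up to negation, the inequalities that involve $x$ now have the form $x>t_i(\bar z,\bar y)$. Add $t_0=0$ to the list of the $t_i$, and let $m$ be a common multiple of the moduli.

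Fix $\bar z$, and let $S$ be the set of all values $t_i(\bar z,\bar y)$ with $\bar y$ in $A$. The truth of $\chi(x,\bar z)$ depends only on $x$ modulo $m$ and on the set $\{s\in S:x>s\}$. The integers that give the same set as $x$ form an interval. This interval is not $\mathbb Z$, because $0\in S$. So it has a least element $s+1$ or a greatest element $s$, with $s\in S$. Hence it contains a number $s+j$ congruent to $x$ with $|j|\le m$. Therefore $\exists x\chi$ is equivalent to
$$\bigvee_i\ \bigvee_{|j|\le m}\exists\bar y'\in A\ \chi\big(t_i(\bar z,\bar y')+j,\bar z\big).\qquad\blacksquare$$

The *depth-0 type* of a tuple in a finite relational structure is the set of atomic formulas that it satisfies. Its *depth-$(d+1)$ type* consists of its depth-0 type and the set of depth-$d$ types of its extensions by one element. For a given signature, length and depth, all types belong to a finite set of syntactic objects that can be listed.

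**Definition 7.** Let $h\ge1$ and $\rho=2^{h+1}$. Let $N$ be an increasing sequence with $N_0=0$. The $k$-th *block* is $A\cap[N_k,N_{k+1})$; blocks of negative index are empty. The *window* $W_k$ is the union of the blocks $k-\rho,\dots,k+\rho$, with the following relations:

- the predicates $P_i$ and the residue classes modulo $h$;
- for each $i$ with $|i|\le\rho$, a predicate for block $k+i$;
- the relations $\ell(\bar y)>c$, where $|c|\le h$ and $\ell$ is an integer linear form in at most $h$ variables, the absolute values of whose coefficients add up to at most $h$.

The $k$-th letter of the word $w(\mathfrak M,N)$ is the depth-$h$ type of the empty tuple in $W_k$.

This word is over a finite alphabet and is computable from $\mathfrak M$ and $N$. The next proof is a locality argument in the manner of Gaifman [6]. What makes it apply is that across an unoccupied block, linear inequalities behave lexicographically.

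**Theorem 8.** *From a sentence $\varphi$ one can compute $h$ and a regular $\omega$-language $L$ such that, for every $\mathfrak M$ and every $h$-scale $N$ of its support, $\mathfrak M\models\varphi$ iff $w(\mathfrak M,N)\in L$.*

**Proof.** By Lemma 6, after adding dummy quantifiers, we can write $\varphi$ as
$$Q_1y_1\in A\ \dots\ Q_hy_h\in A\ \chi(y_1,\dots,y_h),$$
where $\chi$ is quantifier-free, its moduli divide $h$, and its inequalities are among those of Definition 7. Write $w=w(\mathfrak M,N)$. Let $b(y)$ be the index of the block of $y$. Put $D_i=2^{h-i+1}$, so that $D_0=\rho$ and $D_h=2$.

An *arrangement* of $y_1,\dots,y_i\in A$ is a partition of $\{1,\dots,i\}$ into groups, together with a *centre* $k_G\in\mathbb N$ for each group $G$, such that:

- $|b(y_j)-k_G|\le D_0-D_i$ for $j\in G$;
- $|b(y_j)-b(y_{j'})|\ge D_i$ when $j$ and $j'$ are in different groups.

Its *description* consists of the partition and, for each $G$, the depth-$(h-|G|)$ type of $(y_j)_{j\in G}$ in $W_{k_G}$. The description gives the offsets $b(y_j)-k_G$. So comparisons of $b(y_j)-b(y_{j'})$ with constants are first-order conditions on the centres in $(\mathbb N,<)$.

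By downward induction on $i$, we compute for each description $\delta$ a first-order formula $\theta_\delta$ about words. For every arrangement with description $\delta$, it will satisfy
$$Q_{i+1}y_{i+1}\in A\ \dots\ Q_hy_h\in A\ \chi\quad\Longleftrightarrow\quad w\models\theta_\delta\big((k_G)_G\big).$$

Let $i=h$. The description decides the congruences and the atoms $P_l(y_j)$. Consider an atom $\ell(\bar y)>c$. Divide the variables into *runs*, one for each maximal interval of consecutive occupied blocks. As $D_h=2$, each run $R$ lies within one group. So the description tells how the part $\ell_R$ of $\ell(\bar y)$ contributed by $R$ compares with $0$ and with $c$.

If all $\ell_R$ vanish, then $\ell(\bar y)=0$. Otherwise let $R$ be the highest run with $\ell_R\ne0$. We claim that $\ell(\bar y)>c$ iff $\ell_R>c$. This is clear if there is no lower run. If there is one, let $k+1$ be the lowest block of $R$. Block $k$ is unoccupied, so the lower runs contribute at most $hN_k$ in absolute value. On the other hand $|\ell_R|>hN_k+h$, since $N$ is an $h$-scale. Both inequalities are then equivalent to $\ell_R>0$. The division into runs and their order are first-order in the centres, so a finite case distinction gives $\theta_\delta$.

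Now let $i<h$. A further element $y\in A$ is of one of two kinds.

- Suppose that $|b(y)-b(y_j)|<D_{i+1}$ for some $j\le i$, say $j\in G$. Since $D_i=2D_{i+1}$, adding $y$ to $G$ gives an arrangement of $i+1$ elements; in particular $y\in W_{k_G}$. The descriptions $\delta'$ that arise in this way can be read off the type of $G$ in $\delta$.
- Suppose that $k=b(y)$ is at distance at least $D_{i+1}$ from all $b(y_j)$. This is a first-order condition on $k$ and the centres. We let $y$ form a new group with centre $k$. The descriptions $\delta''$ that arise from elements of block $k$ can be read off $\delta$ and the letter $w_k$.

If $Q_{i+1}$ is $\exists$, let $\theta_\delta$ say that some $\theta_{\delta'}$ holds, or that there is a position $k$ of the second kind for which some $\theta_{\delta''}$ allowed by $w_k$ holds. The universal case is dual.

For $i=0$ we obtain a sentence about words. It defines a regular language, effectively, by Büchi's theorem [3]. $\blacksquare$

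## 4 Definability versus computability

From a regular $\omega$-language $L\subseteq\Sigma^\omega$ one can compute a morphism $\eta$ from $\Sigma^+$ onto a finite semigroup with the following property [3, 12]. If $\eta(u_i)=\eta(u_i')$ for all $i$, then $u_0u_1\dots\in L$ iff $u_0'u_1'\dots\in L$.

For an infinite word $v$, let $F(v)$ be the set of semigroup elements that are images of factors of $v$ starting arbitrarily late. It does not change when finitely many letters are altered or removed. Call $v$ *steady* if all its nonempty factors have their image in $F(v)$. All sufficiently late suffixes of any word are steady.

The next lemma is a form of Semenov's analysis of monadic theories of words [16]; see also [13]. We include a proof.

**Lemma 9.** *There is an algorithm that, given $L$, a finite word $u$, the set $F(v)$ and oracle access to a steady word $v$, decides whether $uv\in L$.*

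**Proof.** Search for a prefix $xy$ of $v$ such that $e=\eta(y)$ is idempotent, $s=\eta(x)$ satisfies $se=s$, and every element of $F(v)$ is the image of a factor of $y$. Ramsey's theorem shows that there is one. Answer according to whether $uxy^\omega\in L$.

To see that the answer is correct, use Ramsey's theorem again to write $v=x'y_1y_2\dots$. Here $x'$ extends $xy$, all $y_i$ have the same idempotent image $e'$, the element $s'=\eta(x')$ satisfies $s'e'=s'$, and every element of $F(v)$ is the image of a factor of $y_1$. As $v$ is steady, $s,s'\in F(v)$. Hence $e$ and $e'$ are $\mathcal J$-below both $s$ and $s'$. Since $s=se$ and $s'=s'e'$, the four elements are $\mathcal J$-equivalent.

Write $s'=sa$. In a finite semigroup, $\mathcal J$-equivalent elements that are $\mathcal R$-comparable are $\mathcal R$-equivalent, and likewise for $\mathcal L$ [12]. So there are $b,c,c'$, possibly an adjoined identity, with $s=s'b$, $e=cs$ and $e'=c's'$. Put $f=eae'$ and $g=e'be$. Then $sf=s'$ and $s'g=s$, whence
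$$fg=efg=csfg=cs=e,\qquad gf=e'gf=c's'gf=c's'=e'.$$
Choose words $\hat f,\hat g$ with images $f,g$. Then $uxy^\omega\in L$ iff $ux(\hat f\hat g)^\omega=ux\hat f(\hat g\hat f)^\omega$ is in $L$, and this holds iff $ux'y_1y_2\dots\in L$. $\blacksquare$

To handle a formula $\psi(x_1,\dots,x_d)$, take new predicates $C_1,\dots,C_d$ and apply Theorem 8 to the sentence $\exists\bar x\,(\bigwedge_i C_i(x_i)\wedge\psi(\bar x))$. This gives $h$, $L$ and $\eta$. For an increasing sequence $N$ with $N_0=0$, let $v=w(\mathfrak M,N)$ be computed with the $C_i$ empty. Call $j\ge1$ *adequate* if $(0,N_j,N_{j+1},\dots)$ is an $h$-scale and $v_jv_{j+1}\dots$ is steady. Given $F(v)$, the inadequate numbers can be enumerated from $\mathfrak M$ and $N$.

**Proposition 10.** *There is an algorithm with oracles $\mathfrak M$ and $N$ that, given $\psi$, the set $F(v)$, an adequate $j$ and a tuple $\bar n$, decides whether $\mathfrak M\models\psi(\bar n)$.*

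**Proof.** Choose $i\ge j$ with $N_i$ larger than all entries of $\bar n$, and interpret each $C_l$ as $\{n_l\}$. The new elements of the support lie below $N_i$. So $(0,N_i,N_{i+1},\dots)$ is an $h$-scale for the expanded structure. Its windows of index greater than $\rho$ are windows of $\mathfrak M$ for $N$. Its word is therefore $u\,v_{i+\rho}v_{i+\rho+1}\dots$, where $u$ has length $\rho+1$ and can be computed. The suffix is steady. Apply Theorem 8 and Lemma 9. $\blacksquare$

**Theorem 11.** *Suppose that the support of $\mathfrak M$ is a T-set.*

1. *Every relation definable in $\mathfrak M$ is computable from $\mathfrak M'$. In particular, multiplication is not definable.*
2. *Suppose also that for each $h$, some $h$-scale is computable from $\mathfrak M$, as is the case when the support is thin. Then every definable relation is computable from $\mathfrak M$, and the theory of $\mathfrak M$ is computable from $\mathfrak M''$.*

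**Proof.** Fix a formula and an $h$-scale for the corresponding $h$. All large $j$ are adequate, and $j$ and $F(v)$ are a finite amount of information. By Proposition 10, the defined relation is computable from $\mathfrak M$ and the scale. Some $h$-scale is always computable from $\mathfrak M'$, because the condition on $N_{k+1}$ is $\Pi_1$ in $\mathfrak M$. If multiplication were definable, then $\mathfrak M''$ would be definable too. This proves part 1 and the first claim of part 2.

Given a sentence, the oracle $\mathfrak M''$ can find an index of an $\mathfrak M$-computable $h$-scale, since that is a $\Pi_2$ property of the index. It can then compute $F(v)$ and an adequate $j$. Proposition 10 gives the truth value. $\blacksquare$

Let $S$ be a finite set of primes and let $\varepsilon>0$. A theorem of Evertse [5, Theorem 2] gives the following for each $h$. There is $c>0$ such that every reduced $h$-sum of positive integers with all prime factors in $S$ has absolute value at least $cy^{1-\varepsilon}$, where $y$ is its largest term. So these integers form a thin set.

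**Corollary 12.** *Let $P_1,\dots,P_t$ be decidable sets of positive integers whose prime factors all lie in one finite set; for instance, $P_i=\alpha_i^{\mathbb N}$. Then every relation definable in $(\mathbb N,+,P_1,\dots,P_t)$ is decidable, and the theory is computable from $\emptyset''$. In particular, the structure does not interpret $(\mathbb N,+,\times)$.*

The bound $\emptyset''$ can be attained, by an idea of Thomas [19]. Form the characteristic sequence of a decidable set $R$ by writing $10^{e+1}$ whenever a new number enters the $e$-th r.e. set. The theory of $(\mathbb N,+,2^{\mathbb N},\{2^i:i\in R\})$ then tells which r.e. sets are infinite.

## 5 Sparse measures

A *combination* is an expression $a_1y_1+\dots+a_jy_j$ with $j\ge1$, elements $y_1>\dots>y_j>0$ of $A$, and nonzero integer coefficients with $\sum|a_i|\le h$. Collecting equal terms turns a reduced $h$-sum into a combination whose $y_1$ is the largest term.

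**Lemma 13.** *Let $p$ be sparse. Almost surely, for each $h$ there is $Y$ such that every combination with $y_1\ge Y$ has absolute value greater than $\sqrt{y_1}$. In particular, $A$ is almost surely thin.*

**Proof.** Fix $h$ and the coefficients, and put $\varepsilon=1/(4h)$. We count the exceptions with $2^k\le y_1<2^{k+1}$. Given $y_2,\dots,y_j$, there are $O(2^{k/2})$ possible values of $y_1$. Each belongs to $A$ with probability $O(2^{k(\varepsilon-1)})$. Also $\sum_{y<2^{k+1}}p_y=O(2^{k\varepsilon})$. The expected number of exceptions is thus
$$O\big(2^{k/2}\cdot2^{k(\varepsilon-1)}\cdot2^{(h-1)k\varepsilon}\big)=O(2^{-k/4}).$$
This is summable, so almost surely there are finitely many. $\blacksquare$

**Theorem 14.** *Let $p$ be sparse. There is a set $\mathcal W'$ with $\mu_p(\mathcal W')=1$ and the following properties.*

1. *For every sentence $\varphi$, some computable classifier classifies $\mathcal W'$ in the limit following $\varphi$.*
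2. *Every sentence $\exists x\psi(x)$ is learnt in the limit in $\mathcal W'$ by some computable learner.*
3. *For $A\in\mathcal W'$, every relation definable in $\mathfrak M_A$ is computable from $A$, and the theory of $\mathfrak M_A$ is computable from $A''$.*

**Proof.** For a formula $\psi$, form the word $v$ of Proposition 10 from $A$ and the fixed sequence $N=(Y_k)_{k\in\mathbb N}$. The set $F(v)$ is a Borel function of $A$. A finite change of $A$ affects only finitely many letters, so it does not affect $F(v)$. By Kolmogorov's zero–one law, $F(v)$ is almost surely equal to a constant $F_\psi$. Let $\mathcal W'$ consist of the thin sets for which $F(v)=F_\psi$ for all $\psi$. It has measure 1 by Lemma 13. Part 3 follows from Theorem 11.

The classifier for $\varphi$ has the finite set $F_\varphi$ built into its program. On $m$ bits of data, it enumerates inadequate numbers for $m$ steps, and takes the least $j\ge1$ that has not been enumerated. It then runs the algorithm of Proposition 10 with this $j$ for $m$ steps. It outputs the answer if one is obtained from the data seen, and 0 otherwise. For $A\in\mathcal W'$, adequate numbers exist by Property 5, and $j$ converges to the least one. The output is therefore eventually correct.

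The learner answers "no" whenever the classifier for $\exists x\psi(x)$ outputs 0. Otherwise it guesses an adequate number for $\psi(x)$ in the same way, and outputs the least $n\le m$ accepted within $m$ steps, or 0 if there is none. When a witness exists, the learner converges to the least one. $\blacksquare$

We have not used monotonicity of $p$. Note also that the classifier is not obtained effectively from $\varphi$, since it contains $F_\varphi$. We return to this point in Section 7.

## 6 Dense measures

Above the threshold, sums of boundedly many elements of $A$ can be made to code any finite set.

**Theorem 15.** *Let $p$ be dense and nonincreasing. Then one formula defines multiplication in $\mu_p$-almost every world. Moreover, there is a sentence $\varphi$ such that every computable classifier fails to converge to the truth value of $\varphi$ on a set of positive measure.*

**Proof.** We first find a formula $\theta(x;\bar z)$ such that almost surely:

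$(*)$ for all $n$ and $E\subseteq[0,n)$, there is $\bar z$ with $\{x<n:\theta(x;\bar z)\}=E$.

If $\lim p_n>0$, then the $p_n$ are bounded away from 0 and 1, and $P(z+x)$ will do. Assume that $p_n\to0$. Take $\varepsilon\in(0,1)$ with $p_N>N^{\varepsilon-1}$ for infinitely many $N$. Take $h\ge2$ with $(1-\varepsilon)h/(h-1)\le1-\varepsilon/2$. Let $\theta(x;z,a_1,\dots,a_h,l)$ be
$$\exists y_1\dots\exists y_h\ \Big(\bigwedge_i\big(P(y_i)\wedge a_i\le y_i<a_i+l\big)\wedge y_1+\dots+y_h=z+x\Big).$$

Fix $n$ and $E$, and consider a large $N$ with $p_N>N^{\varepsilon-1}$. By monotonicity, the values of $\lfloor\log_2p_y\rfloor$ divide $[N/2,N]$ into $O(\log N)$ intervals. So there is an interval $J\subseteq[N/2,N]$ of length $\Omega(N/\log N)$ on which $q\le p_y\le2q$ for some $q>N^{\varepsilon-1}$. Note that $q\to0$ as $N\to\infty$. Put $l=\lceil q^{-h/(h-1)}\rceil$. Then
$$l\le N^{1-\varepsilon/2}+1,\qquad l^{h-1}q^h\to1,\qquad lq\to\infty.$$
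Choose disjoint intervals $[a_i,a_i+l)\subseteq J$ for $1\le i\le h$, and put $z=\sum a_i+\lfloor l/2\rfloor$.

A *representation* of $x<n$ is a tuple $\mathbf y\in\prod_i[a_i,a_i+l)$ with sum $z+x$. Let $X_{\mathbf y}$ be the indicator of the event that all its entries are in $A$. For large $N$, each $x<n$ has $\binom{\lfloor l/2\rfloor+x+h-1}{h-1}=\Theta(l^{h-1})$ representations. The expected number of them that lie in $A$ is therefore between two positive constants.

Call two representations of numbers below $n$ *neighbours* if they share an entry. Each $X_{\mathbf y}$ is independent of the family of indicators of its non-neighbours. By the Chen–Stein theorem [1, Theorem 2], the joint law of the $X_{\mathbf y}$ is within total variation distance $O(b_1+b_2)$ of that of independent Poisson variables with the same means. Here $b_1$ is the sum of $\mathbb EX_{\mathbf y}\,\mathbb EX_{\mathbf y'}$ over all pairs of neighbours, and $b_2$ is the sum of $\mathbb E(X_{\mathbf y}X_{\mathbf y'})$ over pairs of distinct neighbours. For $1\le r<h$, a representation shares exactly $r$ entries with $O(l^{h-r-1})$ others. Hence
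$$b_1=O(l^{2h-3}q^{2h})=O(1/l),\qquad b_2=\sum_{r=1}^{h-1}O(l^{2h-2-r}q^{2h-r})=O\big((lq)^{-1}\big).$$
Both tend to 0. So the chosen parameters define $E$ on $[0,n)$ with probability bounded below by a positive constant. These events are independent for disjoint intervals $[N/2,N]$, so almost surely one of them occurs. This proves $(*)$.

Given $(*)$, one can quantify over finite sets. A number $u>1$ is a square iff it belongs to a finite set that begins with $0,1$ and in which any three consecutive elements $a<b<c$ satisfy $a+c=2b+2$. Next, $u=x^2$ iff $u$ is a square and the next square is $u+2x+1$. Finally, $2xy=(x+y)^2-x^2-y^2$ defines multiplication.

Let $(f_e)$ be an effective list of the partial computable classifiers. Consider the statement that $A$ has a least element $e$ and that $f_e$ outputs 0 on all but finitely many initial segments of the characteristic sequence of $A$. It is arithmetical in $A$. So some sentence $\varphi$ expresses it in all worlds that satisfy $(*)$. In such a world with $\min A=e$, the classifier $f_e$ converges to 0 exactly when $\varphi$ is true, and hence fails. These worlds have positive measure, because $0<p_n<1$ for all $n$. $\blacksquare$

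The case $p_n=1/2$ refutes the word "computably" in Proposition 12 of [9]. (Closed equations may be added to the data there, as they carry no information.) Theorems 14 and 15 together determine when the effective statement holds.

**Corollary 16.** *For nonincreasing $p$ with $0<p_n<1$, the following are equivalent.*

1. *Every sentence is computably classifiable in the limit on a set of $\mu_p$-measure 1.*
2. *Almost surely, every relation definable in $\mathfrak M_A$ is computable from $A$.*
3. *Almost surely, multiplication is not definable in $\mathfrak M_A$.*
4. *$p_n\le n^{-1+o(1)}$.*

## 7 One classifier for all sentences

In general, computing $F(v)$ requires two jumps. One jump is enough when every factor of $v$ recurs, since $F(v)$ is then enumerable. We use the freedom in the choice of scale to bring this about.

**Definition 17.** Fix $h$. A pair of positive integers $s<t$ is *good* if every nonzero $h$-sum above $t$ has absolute value greater than $2hs$. A *chain* is a sequence $N_1<\dots<N_j$ of positive integers whose consecutive pairs are good. A chain $N_1'<\dots<N_j'$ is a *copy* of it if there is a bijection from $A\cap[N_1,N_j)$ to $A\cap[N'_1,N'_j)$ that preserves the blocks, the predicates, the residues modulo $h$ and the inequalities of Definition 7.

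**Proposition 18.** *There is an algorithm with oracle $\mathfrak M'$ that decides whether $\mathfrak M\models\varphi$, given $\varphi$ and a number $Y\ge h^2$, with $h$ as in Theorem 8, such that:*

(a) *every reduced $h$-sum with largest term $y\ge Y$ has absolute value greater than $\sqrt y$;*

(b) *every chain with $N_1\ge Y$ has copies with arbitrarily large first member.*

**Proof.** For $t\ge Y$, one can decide from $\mathfrak M$ whether $(s,t)$ is good. Indeed, by (a), only sums with terms below $(2hs)^2$ have to be inspected. Also by (a), the pair is good if $t\ge(2hs)^2$.

Start with $N_0=0$ and $N_1=Y$. Given the chain $N_1,\dots,N_j$, search for a copy with $N_1'\ge(2hN_j)^2$, and append it by setting $N_{j+k}=N_k'$. Repeating this gives an $h$-scale computable from $\mathfrak M$. In its word $w$, we have $w_{j+k}=w_k$ whenever $j$ is one of the lengths reached and $\rho<k<j-\rho$.

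So every factor of $v=w_{\rho+1}w_{\rho+2}\dots$ recurs infinitely often. Thus $v$ is steady, and $F(v)$ is the set of images of all its factors. The oracle $\mathfrak M'$ computes this set. Apply Lemma 9 and Theorem 8. $\blacksquare$

**Theorem 19.** *Suppose that $c/n\le p_n\le C/n$ for positive constants $c,C$ and all large $n$. There are a set $\mathcal W'$ of $\mu_p$-measure 1 and one computable classifier which, given any sentence $\varphi$ as an extra input, classifies $\mathcal W'$ in the limit following $\varphi$.*

**Proof.** The oracle $A'$ can find a number $Y\ge h^2$ with the property in Lemma 13. This gives (a). We show that (b) almost surely holds for every such $Y$. The theory of $\mathfrak M_A$ is then obtained from $A'$ by one fixed algorithm, and the limit lemma, which is uniform in $A$, yields the classifier.

Fix numbers $N_1<\dots<N_j$ and a set $X\subseteq[N_1,N_j)$ with two properties. All combinations from $X$ have absolute value greater than $h$, and those from $X\cap[N_{k+1},N_j)$ have absolute value greater than $2hN_k$. These properties hold if the numbers form a chain with $N_1\ge Y$ and $X=A\cap[N_1,N_j)$. There are countably many such data. So it suffices to show that almost surely, for infinitely many integers $\Lambda$, the sequence $\Lambda N_1,\dots,\Lambda N_j$ is a chain that carries a copy of $X$.

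Let $K>N_j$. Let $E_\Lambda$ be the event that $A\cap[\Lambda N_1,\Lambda K)$ consists of exactly one point from each interval $[\Lambda x,\Lambda x+\Lambda/(2h))$ with $x\in X$, and that this point is congruent to $x$ modulo $h$. For fixed $K$, the bounds on $p$ show that $\mu_p(E_\Lambda)$ is bounded away from 0 for large $\Lambda$. On $E_\Lambda$, a combination of these points differs by less than $\Lambda/2$ from $\Lambda$ times the corresponding combination from $X$. So the points form a copy of $X$, and their combinations respect the required good pairs.

It remains to exclude combinations above $\Lambda N_1$ with $y_1\ge\Lambda K$ and absolute value at most $2h\Lambda N_j$. Condition on $E_\Lambda$ and let $2^i\Lambda K\le y_1<2^{i+1}\Lambda K$. Given the other terms, there are $O(\Lambda)$ possible values of $y_1$, each in $A$ with probability $O(1/(2^i\Lambda K))$. The expected size of $A\cap[\Lambda N_1,2^{i+1}\Lambda K)$ is $O(i+1)$. The expected number of offending combinations is therefore
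$$\sum_{i\ge0}O\big((i+1)^{h-1}2^{-i}/K\big)=O(1/K),$$
with constants independent of $K$ and $\Lambda$. Fix $K$ so that this is below $1/2$. Each large $\Lambda$ then succeeds with probability bounded away from 0. Success for infinitely many $\Lambda$ is a tail event of positive probability, so it has probability 1. $\blacksquare$

The same method works for the powers of two bases, with Diophantine approximation in place of independence. Fix multiplicatively independent integers $\alpha,\beta\ge2$, and fix $h$. Let $\mathcal A$ be the set consisting of 0 and the values of $h$-sums of powers of $\alpha$. Define $\mathcal B$ likewise for $\beta$.

We use Baker's theorem in the following form, which follows from [11]. There is $\gamma\ge1$ such that for nonzero integers $c,d$ and integers $e,f$ with $c\alpha^e+d\beta^f\ne0$,
$$|c\alpha^e+d\beta^f|\ \ge\ |c|\alpha^e\exp\big(-\gamma(1+\log|cd|)\log(2+|e|+|f|)\big).\tag{B}$$

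We also need an elementary fact: the terms of a reduced $h$-sum $a$ of powers of one base are $O(|a|)$. To see this, order the terms by decreasing size and cut at the first place where the size drops by a factor greater than $2h$, or at the end if there is none. The initial part is a nonzero multiple of its last term, and the rest is at most half of that term. It follows that $\mathcal A$ and $\mathcal B$ have $O((\log H)^h)$ elements of absolute value at most $H$.

The next lemma is proved by Stewart's iteration of Baker's theorem [18], which is also used in [10].

**Lemma 20.** *If $a\in\mathcal A$, $b\in\mathcal B$ and $H=\max(|a|,|b|)$ is large enough, then*
$$|a+b|\ge H\exp\big(-(\log\log H)^{2h+1}\big).$$

**Proof.** Write $a$ and $b$ as reduced or empty sums. List all their signed terms $x_1,\dots,x_r$, where $r\le2h$, by decreasing absolute value. Then $|x_1|=\Theta(H)$, and all exponents are $O(\log H)$. Put $\sigma_i=x_1+\dots+x_i$ and $g_i=1+\log|x_1/x_i|$. We claim that if $g_i=O((\log\log H)^{2h})$, then $\sigma_i\ne0$ and
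$$\log|x_1/\sigma_i|\le O(g_i\log\log H).$$

If only one base occurs in $\sigma_i$, then $\sigma_i$ is a nonzero multiple of $x_i$, and the claim holds. Otherwise $\sigma_i=c\alpha^e+d\beta^f$ with $\alpha^e,\beta^f\ge|x_i|$, $cd\ne0$ and $\log|cd|=O(g_i)$. Suppose that $\sigma_i=0$. There are two primes at which the valuation vectors of $\alpha$ and $\beta$ are linearly independent. Comparing valuations at these primes gives $e,f=O(g_i)$. Then $\log H=O(g_i)$, which is false for large $H$. So $\sigma_i\ne0$, and (B) proves the claim.

If $i=r$ or $|x_{i+1}|\le|\sigma_i|/(4h)$, then $|a+b|\ge|\sigma_i|/2$. Otherwise the claim gives $g_{i+1}=O(g_i\log\log H)$. Since $g_1=1$, the first alternative occurs at some $i$ with $g_i=O((\log\log H)^{2h-1})$. The claim for this $i$ gives the lemma. $\blacksquare$

**Theorem 21.** *For multiplicatively independent integers $\alpha,\beta\ge2$, the theory of $(\mathbb N,+,\alpha^{\mathbb N},\beta^{\mathbb N})$ is Turing equivalent to the halting problem. In particular, one algorithm determines the truth value of every sentence in the limit.*

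**Proof.** The halting problem is reduced to the theory in [8]; see also [10, Section 8]. For the converse we apply Proposition 18.

Every $h$-sum above 2 splits as $a+b$, where $a\in\mathcal A$ is its $\alpha$-part and $b\in\mathcal B$ its $\beta$-part. With the oracle $\emptyset'$, find $Y>\max(h^2,\alpha^h,\beta^h)$ such that (a) holds and such that, for $h$-sums above $Y$, $a+b=0$ implies $a=b=0$. Both conditions are $\Pi_1$. The first holds for large $Y$ by thinness. The second holds for large $Y$ by Lemma 20, since a nonzero part is a multiple of a power that is at least $Y$. It remains to prove (b).

Let $N_1<\dots<N_j$ be a chain with $N_1\ge Y$. Put $S=2hN_j$, and let $R>(S+1)^2$ be large. Implied constants below may depend on $\alpha,\beta,h$ and $S$, but not on $R$. Call $m$ a *candidate* if it is a positive multiple of $h!$ and there is a multiple $n$ of $h!$ with
$$1<\lambda<1+1/R,\qquad\text{where }\lambda=\beta^n/\alpha^m.$$
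The number $n$ is then unique. As $\log\alpha/\log\beta$ is irrational, equidistribution shows that the candidates have natural density $\Omega(1/R)$.

For a candidate $m$, put $\Lambda=\alpha^m$, and consider the map $\alpha^i\mapsto\alpha^{i+m}$, $\beta^i\mapsto\beta^{i+n}$. For each $k$, it sends $A\cap[N_k,\infty)$ onto $A\cap[\Lambda N_k,\infty)$, because $R>N_j$. It preserves the two predicates. It preserves residues modulo $h$, since the exponents exceed $h$ and $h!$ divides $m$ and $n$. It sends a sum $a+b$ to $\Lambda(a+\lambda b)$.

If $H=\max(|a|,|b|)\le R$, then $a+\lambda b$ differs from the integer $a+b$ by less than 1. By the choice of $Y$, either $a=b=0$ or $|a+b|>h$. So the inequalities of Definition 7 are preserved on $A\cap[N_1,N_j)$. For the same reason, sums with $H\le R$ respect the required good pairs $(\Lambda N_k,\Lambda N_{k+1})$. Hence $\Lambda N_1,\dots,\Lambda N_j$ is a copy, unless some pair $(a,b)\in\mathcal A\times\mathcal B$ *spoils* $m$, in the sense that
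$$H>R\quad\text{and}\quad|a+\lambda b|\le S.$$
We bound the number of spoilt candidates $m\le M$, for $M$ large in terms of $R$, in three steps.

First, a spoiling pair has $H\ge R^{4\gamma}$. Indeed, it satisfies $|a+b|\le S+H/R\le(S+1)H/R<H/\sqrt R$. For $R<H<R^{4\gamma}$ and $R$ large, Lemma 20 gives $|a+b|\ge H/\sqrt R$.

Second, a spoiling pair has $\log H\le(\log M)^{2h+2}$. To see this, apply Lemma 20 to $\alpha^ma\in\mathcal A$ and $\beta^nb\in\mathcal B$, and divide by $\Lambda$. We obtain
$$\log H\le\log S+\big(\log\log(2\alpha^MH)\big)^{2h+1}.$$
For large $M$ this forces $\log H\le M$, and then the stated bound.

Third, a fixed pair spoils at most $1+O(MH^{-1/\gamma})$ candidates $m\le M$. Indeed, a spoiling pair has $|b|\ge H/4$, so it confines $\lambda$ to an interval of length $O(1/H)$. If it spoils $m<m'$, with corresponding $n,n'$, then
$$0<\big|\beta^{n'-n}\alpha^{-(m'-m)}-1\big|=O(1/H).$$
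As $|n'-n|=O(m'-m)$, inequality (B) gives $m'-m=\Omega(H^{1/\gamma})$.

There are $O(i^{2h})$ pairs with $H<2^{i+1}$. The three steps show that the number of spoilt candidates up to $M$ is at most
$$(\log M)^{O(1)}+O\Big(M\sum_{2^{i+1}\ge R^{4\gamma}}i^{2h}2^{-i/\gamma}\Big)=o(M)+O(M/R^2).$$
The candidates have density $\Omega(1/R)$. So for large $R$, infinitely many of them are not spoilt. This proves (b). $\blacksquare$

## 8 Conclusion

For product measures with nonincreasing probabilities in $(0,1)$, we have determined when every Presburger sentence can be computably classified on a set of measure 1. This happens exactly when $p_n\le n^{-1+o(1)}$. Below the threshold, the predicate is almost surely a T-set, sentences reduce to regular properties of an infinite word, and definable relations are computable from the predicate. Above it, the predicate almost surely defines multiplication. The same reduction shows that predicates for the powers of finitely many bases define only decidable relations. Combined with recurrence, it gives one classifier for all sentences when $p_n$ is of order $1/n$, and the exact Turing degree of Presburger arithmetic with the powers of two independent bases.

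Two questions are left open. We have not characterized the sparse measures that admit one classifier for all sentences. For three or more independent bases, the theory lies between $\emptyset'$ and $\emptyset''$, but the proof of Theorem 21 does not carry over, because (B) concerns sums of two terms.
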